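# Local Poisson convergence and the estimation of complete dependence under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stationary sequences without ties whose strong mixing coefficients satisfy $\sum_k\alpha(k)/k<\infty$. If the source variable has a density, we prove that the sample almost surely has the same local Poisson limit as an independent sample. No joint densities and no anti-clustering condition are assumed. For bivariate sequences with continuous marginals and an arbitrary copula, it follows that Chatterjee's coefficient is strongly consistent, and that empirical Bernstein copulas converge in the Sobolev $L^1$-distance for all degrees $m\to\infty$ with $m=o(n^2)$. The series condition is sharp. For every slowly varying rate that decreases to zero and makes the series diverge, there is a sequence mixing at this rate, with the independence copula, for which Chatterjee's coefficient has upper limit one and the Bernstein estimator fails for some such degrees.

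**Mathematics Subject Classification (2020).** 62H20, 62G20, 60G10, 60G55

**Keywords.** Bernstein estimator, Chatterjee's coefficient, copula, Poisson convergence, Sobolev convergence, strong mixing

## 1. Introduction

By Sklar's theorem [25], the dependence between two continuous random variables is described by their copula. Measures of complete dependence use the copula to quantify how close a target variable is to being a function of a source variable. The main examples are $\zeta_1$ of Trutschnig [26], $r$ of Dette, Siburg and Stoimenov [10], and $\omega$ of Siburg and Stoimenov [24].

For independent observations, two kinds of estimators are available. The first kind smooths the empirical copula. Saekow and Tasena [23] proved that the empirical Bernstein copula converges to every copula in the Sobolev distance when $m\to\infty$ and $m=o(n/\ln\ln n)$. Checkerboard smoothing is treated in [3, 13]. The second kind compares each observation with a single neighbour. This gives Chatterjee's coefficient [8], whose limit distribution is known [16, 19], and its version for a vector source [5].

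Observations are often serially dependent. For instance, the application in [23] is to hourly weather records. Ergodicity is enough for uniform convergence of the empirical copula, but no density or regression estimator is consistent for all ergodic processes [2, 20]. The difficulty is most visible for Chatterjee's coefficient. Two observations may be neighbours because of serial dependence, and their targets may then be alike for a reason unrelated to the copula. How much mixing is needed to rule this out?

In this work, we show that for sequences without ties the answer is
$$\sum_{k\ge1}\frac{\alpha(k)}{k}<\infty. \tag{M}$$
If (M) holds and the source variable has a density, then the sample seen from a typical observation converges almost surely to a marked Poisson process (Theorem 3.3). For a bivariate sequence with continuous marginals and any copula, we deduce the strong consistency of Chatterjee's coefficient. We also deduce almost sure Sobolev convergence of Bernstein estimators with $m\to\infty$, $m=o(n^2)$, and of checkerboard estimators with resolution $N\to\infty$, $N=o(n)$. Vector sources are covered when they have a density.

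Conversely, each of these statements fails at every slowly varying mixing rate that violates (M) (Corollary 4.3). Thus the rate $(\ln k)^{-1}(\ln\ln k)^{-1-\delta}$ is sufficient for each $\delta>0$, and it is not sufficient for $\delta=0$. In the counterexample, $X_t$ and $Y_t$ are independent for each $t$, yet Chatterjee's coefficient tends to one along a subsequence. For the smoothed estimators, the converse concerns the whole range of degrees or resolutions. We do not claim that (M) is necessary for a particular smaller choice.

The Poisson theorem also applies outside copula theory. The Beardwood–Halton–Hammersley theorem on shortest tours [6] is known to fail for some ergodic sequences [4]. We show that, for sequences without ties in the unit square, (M) is its exact mixing condition in the same sense.

Local Poisson approximation is a standard tool for independent samples [21]. For dependent sequences, Poisson limits usually require a separate condition excluding clusters, as in [18]. The closest result known to us is that of Abadi and Saussol [1]. For cylinder sets of symbolic processes, they prove that clustering vanishes at almost every point when $\alpha$ decays algebraically. Our conclusion is averaged over the sample points and needs only (M). The size of nearest neighbour distances under mixing is studied in [11]. Our proof combines a covariance inequality of Dehling and Philipp [9] with a doubling argument in the spirit of Ibragimov [12], applied to void probabilities instead of sums.

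Section 2 collects the definitions and the results that we cite. Section 3 proves the convergence theorems, and Section 4 proves that (M) is sharp.

## 2. Basic concepts and terminologies

Let $\mathbb I=[0,1]$ and $\Pi(u,v)=uv$. The Sobolev norm is $\|A\|_p=(\iint|\partial_uA|^p\,du\,dv)^{1/p}$, and ordinary Lebesgue norms are written $\|\cdot\|_{L^p}$. With $C^\perp(u,v)=C(v,u)$, the measures of complete dependence are
$$\zeta_1(C)=3\|C-\Pi\|_1,\qquad r(C)=6\|C\|_2^2-2,\qquad \omega(C)=\sqrt{\tfrac12\big(r(C)+r(C^\perp)\big)_+}.$$
The positive part matters only for estimators that are not exact copulas.

Throughout, $(X_t,Y_t)_{t\in\mathbb Z}$ is strictly stationary. Let $\mathcal F_0^-$ and $\mathcal F_k^+$ be generated by the observations with $t\le0$ and $t\ge k$, respectively. Then
$$\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|:A\in\mathcal F_0^-,\ B\in\mathcal F_k^+\},$$
and $\rho(k)$ is the maximal correlation between these two $\sigma$-fields. We have $\alpha(k)\le\rho(k)$, and $\alpha(k)\to0$ implies ergodicity [7]. Condition (M) is equivalent to $\sum_j\alpha(2^j)<\infty$. We say that $(X_t)$ has *no ties* if $P(X_s=X_t)=0$ for $s\ne t$.

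Suppose that both coordinates are real, have continuous distributions and have no ties. Sort the first $n$ observations by $X$, and let $s_i$ be the rank of the $Y$-value in position $i$. Chatterjee's coefficient and the empirical copula are
$$\xi_n=1-\frac{3}{n^2-1}\sum_{i<n}|s_{i+1}-s_i|,\qquad C_n(u,v)=\frac1n\sum_{i=1}^n1_{\{i/n\le u,\ s_i/n\le v\}}.$$
With $P_{k,m}(u)=\binom mku^k(1-u)^{m-k}$, the empirical Bernstein copula is
$$C_{m,n}(u,v)=\sum_{k,l=0}^mC_n\Big(\frac km,\frac lm\Big)P_{k,m}(u)P_{l,m}(v).$$

More generally, let $w_1,\dots,w_n$ be probability densities on $\mathbb I$, depending on $n$, with distribution functions $W_i$. We call
$$\hat C_n(u,v)=\frac1n\sum_{i=1}^nW_i(u)W_{s_i}(v)$$
a *smoothed empirical copula*. It is *regular* if the three quantities
$$\delta_n=\max_i\int\Big|u-\frac in\Big|w_i(u)\,du,\qquad \Big\|\frac1n\sum_iw_i-1\Big\|_{L^1},\qquad \frac1n\sum_{i<n}\|w_{i+1}-w_i\|_{L^1} \tag{2.1}$$
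tend to zero. The empirical checkerboard copula of resolution $N\le n$ is the case $w_i=n\int_{(i-1)/n}^{i/n}\chi_s\,ds$, where $\chi_s$ is the uniform density on the interval $(\frac{k-1}N,\frac kN]$ containing $s$.

**Lemma 2.1.** *The Bernstein estimator is a smoothed empirical copula with $\delta_n\le2/\sqrt m$. It is regular if $m\to\infty$ and $m=o(n^2)$. The checkerboard estimator has $\delta_n\le2/N$, and it is regular if $N\to\infty$ and $N=o(n)$.*

*Proof.* The function $\sum_{l\ge k}P_{l,m}$ is the Beta$(k,m+1-k)$ distribution function. If $b_k$ is its density, the Bernstein estimator corresponds to $w_i=b_{\lceil mi/n\rceil}$. This density has mean within $1/m$ of $i/n$ and variance at most $1/(4m)$, which bounds $\delta_n$. As in the proof of [23, Theorem 3.2],
$$\sum_{k=1}^{m-1}\|b_k-b_{k+1}\|_{L^1}=\sum_{k=1}^{m-1}\|P_{k,m}'\|_{L^1}\le\int_0^1\sum_{k=0}^m\frac{|k-mu|}{u(1-u)}P_{k,m}(u)\,du\le\pi\sqrt m.$$
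Since $\int_0^1b_{\lceil ms\rceil}\,ds=1$, the last two quantities in (2.1) are at most $\pi\sqrt m/n$. For the checkerboard, the three quantities are at most $1/N+1/n$, $0$ and $2N/n$. □

We use three known results. The first is a consequence of Grothendieck's inequality.

**Theorem 2.2** ([9]). *Let $\phi$ and $\psi$ be random elements of a separable real Hilbert space, measurable with respect to $\mathcal F_0^-$ and $\mathcal F_k^+$ respectively, with $\|\phi\|\le A$ and $\|\psi\|\le B$. Then*
$$|\mathbb E\langle\phi,\psi\rangle-\langle\mathbb E\phi,\mathbb E\psi\rangle|\le10AB\,\alpha(k).$$

**Theorem 2.3** (Csáki and Fischer; see [7, Section 5]). *If a stationary sequence consists of countably many independent component sequences, then its coefficient $\rho(k)$ is the supremum of those of the components.*

**Theorem 2.4** ([17]). *Let $\mathcal P$ be a Poisson process with $\sigma$-finite intensity $\mu$. For a square integrable functional $F$, put*
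$$F_k(x_1,\dots,x_k)=\mathbb E\sum_{J\subseteq\{1,\dots,k\}}(-1)^{k-|J|}F\Big(\mathcal P+\sum_{j\in J}\delta_{x_j}\Big).$$
*Then $\operatorname{Cov}(F(\mathcal P),G(\mathcal P))=\sum_{k\ge1}\frac1{k!}\langle F_k,G_k\rangle_{L^2(\mu^k)}$ for all square integrable $F$ and $G$.*

## 3. Convergence under strong mixing

### 3.1. Local Poisson convergence

In this part, $X_t\in\mathbb R^d$ and $Y_t\in\mathbb I$. Put
$$\varepsilon(k)=\alpha(\lceil\sqrt k\rceil)+k^{-1/2}.$$
This sequence is nonincreasing, and (M) implies $\sum_i\varepsilon(2^i)<\infty$.

Let $\nu$ be a multiple of Lebesgue measure on $\mathbb R^d$. Let $h_t(x)\in\mathbb I$ be a fixed measurable function of $(x,X_t,Y_t)$ such that $\int h_t\,d\nu\le1$ always holds. For a finite set $J$ of times, define
$$H_J(x)=1-\prod_{t\in J}(1-h_t(x)).$$
Write $H_k=H_{\{1,\dots,k\}}$ and $\bar H_k=\mathbb EH_k$, and let
$$\sigma_k^2=\sup_{|c|\le1}\operatorname{Var}\Big(\frac1k\int cH_k\,d\nu\Big)\le1,$$
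where $c$ ranges over deterministic measurable functions. The bounds in the next lemma do not depend on $h_t$ or $\nu$.

**Lemma 3.1.** *If $n=2^jk$, then*
$$\frac1n\int\big|\bar H_n-1+(1-\bar H_k)^{n/k}\big|\,d\nu\le5\sum_{i=0}^{j-1}\varepsilon(2^ik) \tag{3.1}$$
*and*
$$\sigma_n^2\le\Big(\frac34\Big)^j+125\sum_{i=0}^{j-1}\Big(\frac34\Big)^{j-1-i}\varepsilon(2^ik). \tag{3.2}$$

*Proof.* Norms and inner products are taken with respect to $\nu$. Let $g=\lceil\sqrt k\rceil$, $A=H_k$ and $B=H_{\{k+g+1,\dots,2k+g\}}$. The random functions $A$ and $B$ have the same law, and $\|A\|_{L^2}^2\le\|A\|_{L^1}\le k$. Adding or removing one time changes $H_J$ by at most one in $L^1$. Hence
$$\|H_{2k}-(A+B-AB)\|_{L^1}\le2g\le4\sqrt k. \tag{3.3}$$

Apply Theorem 2.2 to $cA$ and $B$, where $c$ is the sign of $\mathbb E[AB]-\bar H_k^2$. This gives $\|\mathbb E[AB]-\bar H_k^2\|_{L^1}\le10k\alpha(g)$. With $\Phi(s)=1-(1-s)^2$, we obtain
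$$\|\bar H_{2k}-\Phi(\bar H_k)\|_{L^1}\le10k\,\varepsilon(k).$$
The map $\Phi$ is 2-Lipschitz on $\mathbb I$. Thus the error made in passing from $2^ik$ to $2^{i+1}k$ is multiplied by at most $2^{j-1-i}$ in the remaining steps. Summing these errors gives (3.1).

For the variance, fix $|c|\le1$ and put $\tilde A=A-\bar H_k$ and $\tilde B=B-\bar H_k$. These functions are bounded by one in absolute value and have $L^1$-norm at most $2k$. With $\ell(F)=\int c(1-\bar H_k)F\,d\nu$, we have
$$D:=\int c\big(A+B-AB-\Phi(\bar H_k)\big)\,d\nu=\ell(\tilde A)+\ell(\tilde B)-\langle c\tilde A,\tilde B\rangle. \tag{3.4}$$
Therefore $D=\langle\phi,\psi\rangle$ in $\mathbb R^2\oplus L^2(\nu)$, where
$$\phi=\big(k^{-1/2}\ell(\tilde A),\ k^{1/2},\ -c\tilde A\big),\qquad \psi=\big(k^{1/2},\ k^{-1/2}\ell(\tilde B),\ \tilde B\big).$$
Both vectors have squared norm at most $7k$. Since $D^2=\langle\phi\otimes\phi,\psi\otimes\psi\rangle$, Theorem 2.2 yields
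$$\mathbb ED^2\le\mathbb ED_*^2+490k^2\alpha(g),$$
where $D_*$ is (3.4) computed with independent $A$ and $B$.

Under independence, the three terms in (3.4) are orthogonal. Each has second moment at most $k^2\sigma_k^2$. For the third term, this follows by conditioning on $B$, because $|c\tilde B|\le1$. Thus $\mathbb ED_*^2\le3k^2\sigma_k^2$.

Finally, let $D'=\int c(H_{2k}-\Phi(\bar H_k))\,d\nu$. We have $|D|,|D'|\le4k$, so (3.3) gives $|D'^2-D^2|\le32k^{3/2}$. Dividing by $4k^2$ and taking the supremum over $c$, we get
$$\sigma_{2k}^2\le\tfrac34\sigma_k^2+125\,\varepsilon(k).$$
Iteration gives (3.2). □

Assume now that $X_1$ has a density $f$, and let $K(x,dy)$ be the conditional law of $Y_1$ given $X_1=x$. For a continuous function $h\ge0$ on $\mathbb R^d\times\mathbb I$ with compact support, put
$$\lambda_h(x)=f(x)\iint h(z,y)\,dz\,K(x,dy).$$
If also $h\le1$, put
$$T_n^h(x)=1-\prod_{t=1}^n\Big(1-h\big(n^{1/d}(X_t-x),Y_t\big)\Big).$$

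**Lemma 3.2.** *Assume that (M) holds and that $(X_t)$ has no ties. For every such $h\le1$ and every bounded measurable $c$,*
$$\int cT_n^h\,dx\to\int c\,(1-e^{-\lambda_h})\,dx\quad\text{a.s.}$$

*Proof.* We may assume $|c|\le1$. Let $h$ vanish for $|z|>R$, and let $V_R$ be the volume of the ball of radius $R$. For each $n$, we apply Lemma 3.1 with $h_t(x)=h(n^{1/d}(X_t-x),Y_t)$ and $\nu(dx)=(n/V_R)\,dx$. Then $H_n=T_n^h$.

Let $g_z(x)=f(x)\int h(z,y)K(x,dy)$. Continuity of translations in $L^1$ and dominated convergence give
$$n\bar H_1=\int g_z(\,\cdot+n^{-1/d}z)\,dz\to\lambda_h\quad\text{in }L^1(dx).$$
For fixed $k$, Bonferroni's inequality gives $0\le k\bar H_1-\bar H_k\le\sum_{1\le s<t\le k}\mathbb E[h_sh_t]$. Since there are no ties,
$$n\int\mathbb E[h_sh_t]\,dx\le V_R\,P\big(|X_s-X_t|\le2Rn^{-1/d}\big)\to0.$$
Hence $(n/k)\bar H_k\to\lambda_h$ in $L^1(dx)$. For $M\ge1$, the functions $s\mapsto1-(1-s/M)_+^M$ are 1-Lipschitz on $[0,\infty)$ and vanish at zero. They converge to $1-e^{-s}$ as $M\to\infty$. It follows that
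$$1-(1-\bar H_k)^{n/k}\to1-e^{-\lambda_h}\quad\text{in }L^1(dx).$$

Fix an integer $b\ge1$ and let $n=2^jb\to\infty$. By (3.1) with $k=2^lb$,
$$\limsup_j\big\|\mathbb ET_n^h-(1-e^{-\lambda_h})\big\|_{L^1(dx)}\le5V_R\sum_{i\ge l}\varepsilon(2^ib).$$
The right side tends to zero as $l\to\infty$. By (3.2) with $k=b$, the variances of $\int cT_n^h\,dx$ are summable in $j$. The Borel–Cantelli lemma therefore proves the claim along $n=2^jb$, simultaneously for all $b$.

Given an integer $L\ge1$, every large $n$ satisfies $n'\le n\le(1+1/L)n'$ for some $n'=2^jb$ with $L\le b<2L$. Comparing the products factor by factor gives
$$\|T_n^h-T_{n'}^h\|_{L^1(dx)}\le\frac{V_R}L+\sup_{y\in\mathbb I}\ \sup_{1\le s\le1+1/L}\int|h(sz,y)-h(z,y)|\,dz.$$
This bound tends to zero as $L\to\infty$, so the whole sequence converges. □

The sample seen from observation $t$ is the point configuration
$$\Gamma_{n,t}=\sum_{1\le s\le n,\ s\ne t}\delta_{(n^{1/d}(X_s-X_t),\,Y_s)}.$$
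Locally finite configurations on $\mathbb R^d\times\mathbb I$ carry the vague topology. Let $(X,Y)$ have the law of $(X_1,Y_1)$. Given $(X,Y)$, let $\Gamma$ be a Poisson process with intensity $f(X)\,dz\,K(X,dy)$.

**Theorem 3.3.** *Assume that (M) holds, that $X_1$ has a density, and that $(X_t)$ has no ties. Then, almost surely,*
$$\frac1n\sum_{t=1}^n\delta_{(X_t,Y_t,\Gamma_{n,t})}\longrightarrow\operatorname{Law}(X,Y,\Gamma)\quad\text{weakly.}$$

*Proof.* Let $h$ be as in Lemma 3.2 and put $Q_n^h=1-T_n^h$. Let $c\ge0$ be bounded and uniformly continuous on $\mathbb R^d$, and let $b\ge0$ be continuous on $\mathbb I$. Choose a continuous probability density $\kappa$ supported in $\{|z|\le\delta\}$. Put
$$g(z,y)=\kappa(z)b(y),\qquad S_n(x)=\sum_{t=1}^ng\big(n^{1/d}(X_t-x),Y_t\big).$$

For small $\eta>0$, the function $h_\eta=h+\eta g(1-h)$ takes values in $\mathbb I$ and satisfies $T_n^{h_\eta}-T_n^h=Q_n^hT_n^{\eta g}$. Lemma 3.2 gives
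$$\frac1\eta\int cQ_n^hT_n^{\eta g}\,dx\to\int c\,e^{-\lambda_h}\,\frac{1-e^{-\eta\lambda_{g(1-h)}}}{\eta}\,dx\quad\text{a.s.}$$
The difference $S_n-T_n^{\eta g}/\eta$ is nonnegative. By the ergodic theorem and Lemma 3.2, its integral converges almost surely to
$$\int\Big(\lambda_g-\frac{1-e^{-\eta\lambda_g}}\eta\Big)dx.$$
This tends to zero with $\eta$, because $\lambda_g$ is integrable. Letting $\eta\to0$ along a sequence, we obtain
$$\int cQ_n^hS_n\,dx\to\mathbb E\Big[c(X)b(Y)e^{-\lambda_h(X)}\int\kappa(z)(1-h(z,Y))\,dz\Big]\quad\text{a.s.} \tag{3.5}$$
By uniform continuity of $c$, the left side equals
$$\frac1n\sum_tc(X_t)b(Y_t)\int\kappa(z)\,Q_n^h(X_t-n^{-1/d}z)\,dz+o(1).$$

Let $h^+(z,y)$ and $h^-(z,y)$ be the maximum and minimum of $h(z+z',y)$ over $|z'|\le\delta$. For $|z|\le\delta$,
$$Q_n^{h^+}(X_t-n^{-1/d}z)\le Q_n^h(X_t)\le Q_n^{h^-}(X_t-n^{-1/d}z).$$
Apply (3.5) to $h^+$ and $h^-$, and let $\delta\to0$ along a sequence. The result is
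$$\frac1n\sum_tc(X_t)b(Y_t)Q_n^h(X_t)\to\mathbb E\big[c(X)b(Y)(1-h(0,Y))e^{-\lambda_h(X)}\big]\quad\text{a.s.}$$

Now take $h=1-e^{-\varphi}$, with $\varphi\ge0$ continuous and compactly supported. Replacing $b(y)$ by $b(y)e^{\varphi(0,y)}$ removes the factor contributed by observation $t$ itself. By the formula for the Laplace functional of a Poisson process,
$$\frac1n\sum_tc(X_t)b(Y_t)\,e^{-\int\varphi\,d\Gamma_{n,t}}\to\mathbb E\Big[c(X)b(Y)\,e^{-\int\varphi\,d\Gamma}\Big]\quad\text{a.s.} \tag{3.6}$$

Approximate $b$ and $c$ uniformly, and $\varphi$ from above and below, by members of countable families. Then (3.6) holds on one event of probability one for all $b$, all $\varphi$, and all $c$ that are constant or compactly supported.

Convergence of Laplace functionals implies weak convergence of point processes [14, Chapter 4]. Applied with the weights $c(X_t)b(Y_t)$, this lets us replace the exponential in (3.6) by any bounded continuous function of the configuration. In particular, the three marginals converge, so the empirical laws are tight. The product test functions identify every limit point. □

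The absence of ties is necessary here. Otherwise, by the ergodic theorem, a positive fraction of the $\Gamma_{n,t}$ would have a point with $z=0$, while $\Gamma$ has none.

### 3.2. Estimators of complete dependence

Let $Y_1$ have a continuous distribution function $G$, and put $V_t=G(Y_t)$. For a vector source, the measure $r$ and its estimator from [5] are
$$r(Y|X)=6\int_0^1\mathbb E\big[P(V_1\le v\mid X_1)^2\big]dv-2,\qquad \xi_n^{AC}=\frac6{n^2-1}\sum_{t=1}^n\min(R_t,R_{t'})-\frac{2n+1}{n-1}.$$
Here $R_t$ is the rank of $Y_t$, and $X_{t'}$ is a nearest neighbour of $X_t$ in the sample.

**Corollary 3.4.** *Assume that (M) holds, that neither $(X_t)$ nor $(Y_t)$ has ties, and that $Y_1$ has a continuous distribution.*

1. *If $X_1$ is real with a continuous distribution and $C$ is the copula of $(X_1,Y_1)$, then $\xi_n\to r(C)$ a.s.*
2. *If $X_1$ has a density on $\mathbb R^d$, then $\xi_n^{AC}\to r(Y|X)$ a.s.*

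*Proof.* In case (1), let $F$ be the distribution function of $X_1$ and put $U_t=F(X_t)$. The sequence $(U_t,V_t)$ almost surely has the same ranks as $(X_t,Y_t)$, and Theorem 3.3 applies to it. Let $(U_{(i)},V_{[i]})$ be the sample sorted by its first coordinate. The Glivenko–Cantelli theorem for ergodic sequences gives
$$\max_i|U_{(i)}-i/n|+\max_i|V_{[i]}-s_i/n|\to0\quad\text{a.s.} \tag{3.7}$$

The marks of the first $k-1$ points to the right of zero depend continuously on the configuration at almost every realization of $\Gamma$. Hence, almost surely, for every $k$,
$$\frac1n\sum_{i=1}^{n-k+1}\delta_{(U_{(i)},V_{[i]},\dots,V_{[i+k-1]})}\to\operatorname{Law}(U,V^1,\dots,V^k). \tag{3.8}$$
Here each $(U,V^l)$ has distribution function $C$, and the $V^l$ are conditionally independent given $U$. Taking $k=2$ gives
$$\xi_n\to1-3\mathbb E|V^1-V^2|=1-6\iint\partial_uC\,(1-\partial_uC)\,du\,dv=r(C).$$

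In case (2), apply Theorem 3.3 to $(X_t,V_t)$. Since $f(X)>0$ a.s., the point of $\Gamma$ with smallest $|z|$ exists and is unique almost surely. The same argument gives
$$\xi_n^{AC}\to6\mathbb E\min(V^1,V^2)-2=1-3\mathbb E|V^1-V^2|=r(Y|X),$$
where $V^1$ and $V^2$ are now conditionally independent copies given $X$. □

**Theorem 3.5.** *Under the assumptions of Corollary 3.4(1), every regular smoothed empirical copula satisfies $\|\hat C_n-C\|_1\to0$ a.s. In particular,*
$$\|C_{m,n}-C\|_1\to0\quad\text{a.s. whenever } m\to\infty\text{ and }m=o(n^2).$$
*For Bernstein estimators with $m\to\infty$, $m\le n$, and for checkerboard estimators with $N\to\infty$, $N=o(n)$, the convergence holds in $\|\cdot\|_p$ for all $1\le p<\infty$, and the plug-in estimators of $\zeta_1$, $r$ and $\omega$ are strongly consistent.*

*Proof.* Work on the event where (3.7) and (3.8) hold. Since
$$\int\big|W_{s_i}(v)-1_{\{V_{[i]}\le v\}}\big|\,dv\le\delta_n+|V_{[i]}-s_i/n|,$$
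we have
$$\partial_u\hat C_n(u,v)=\frac1n\sum_iw_i(u)1_{\{V_{[i]}\le v\}}+o(1)\quad\text{in }L^1(\mathbb I^2). \tag{3.9}$$
Fix a Lipschitz function $\kappa:\mathbb I^2\to\mathbb I$. By regularity and (3.7), $n^{-1}\sum_iw_i(u)\kappa(U_{(i)},v)$ converges to $\kappa(u,v)$ in $L^1$. It remains to bound $n^{-1}\sum_iw_i(u)e_i(v)$, where $e_i(v)=1_{\{V_{[i]}\le v\}}-\kappa(U_{(i)},v)$.

Fix $k$ and put $\bar e_i=(e_i+\dots+e_{i+k-1})/k$. Shifting the summation index gives
$$\Big\|\frac1n\sum_{i=1}^nw_ie_i-\frac1n\sum_{i=1}^{n-k+1}w_i\bar e_i\Big\|_{L^1}\le\frac kn\Big(1+\sum_{i<n}\|w_{i+1}-w_i\|_{L^1}\Big)\to0.$$
The second sum on the left has norm at most $n^{-1}\sum_i\int|\bar e_i|\,dv$. By (3.7) and (3.8), this converges to
$$\mathbb E\int_0^1\Big|\frac1k\sum_{l=1}^k1_{\{V^l\le v\}}-\kappa(U,v)\Big|\,dv\le k^{-1/2}+\|\partial_uC-\kappa\|_{L^1}.$$
Thus $\limsup_n\|\hat C_n-C\|_1\le k^{-1/2}+2\|\partial_uC-\kappa\|_{L^1}$, which can be made arbitrarily small. Lemma 2.1 gives the stated special cases.

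For the last assertion, note that $0\le\partial_u\hat C_n\le n^{-1}\sum_iw_i$. This bound equals one for the checkerboard, and it is at most $(m/n)\lceil n/m\rceil\le2$ for the Bernstein estimator with $m\le n$. Convergence in $L^1$ therefore implies convergence in $L^p$. For $\omega$, apply the result also with the coordinates exchanged. □

The next corollary illustrates the use of Theorem 3.3 for other local statistics. Let $\operatorname{tour}(A)$ be the length of a shortest closed tour through a finite planar set $A$. Let $\beta>0$ be the constant of [6], for which the following limit holds when the observations are independent.

**Corollary 3.6.** *If $(X_t)$ satisfies (M), has no ties and has a marginal density $f$ on $\mathbb I^2$, then $n^{-1/2}\operatorname{tour}\{X_1,\dots,X_n\}\to\beta\int\sqrt f$ a.s.*

*Proof.* We use Karp's partition inequalities [15]. If a square of side $s$ containing $A$ is cut into $k^2$ congruent squares $Q$, then $|\operatorname{tour}(A)-\sum_Q\operatorname{tour}(A\cap Q)|\le c_0sk$, with $c_0$ absolute.

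Take a uniformly shifted grid of mesh $R/\sqrt n$. Share the tour length in each cell equally among its points, and average over the shift. This gives
$$n^{-1/2}\operatorname{tour}\{X_1,\dots,X_n\}=\frac1n\sum_t\psi_R(\Gamma_{n,t})+O(1/R)+o(1),$$
where the marks are constant. Here $\psi_R(\Gamma)$ is the average of $\operatorname{tour}(A)/|A|$, where $A$ consists of the origin and the points of $\Gamma$ in a square of side $R$ placed uniformly at random over the origin.

The function $\psi_R$ is bounded by $\sqrt2R$ and is continuous at almost every realization of $\Gamma$. By Theorem 3.3, its sample average has the same limit as for independent observations. Let $R\to\infty$. □

## 4. Sharpness of the mixing condition

Call a sequence $a(k)\in(0,1]$ an *admissible rate* if it is nonincreasing, tends to zero, and satisfies $k^{1/8}a(k)\to\infty$. The last condition holds for every slowly varying sequence.

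### 4.1. A mixing sequence with few distinct values

We use a Poisson system of null recurrent renewal sets. Such systems are a known source of processes with long memory; see [22]. We choose the renewal law so that the maximal correlations stay below a prescribed rate.

**Lemma 4.1.** *Let $a$ be admissible with $\sum_ka(k)/k=\infty$, and let $\eta>0$. There is a stationary sequence $(L_t)$ of uniform random variables on $\mathbb I$ with $\rho(k)\le a(k)$ for all $k$, such that the expected number of distinct values among $L_1,\dots,L_n$ is at most $\eta n$ for all large $n$.*

*Proof.* **Step 1: the renewal sets.** Choose $k_0$ such that $\sqrt2\,g^{-1/8}\le a(g)/2$ for $g\ge k_0^4$. Put $\gamma(k)=a(k^4)/8$ for $k\ge k_0$, and $\gamma(k)=0$ otherwise. Define
$$\bar q(k)=\prod_{i=1}^{k-1}\Big(1-\frac{\gamma(i)}i\Big),\qquad q(k)=\frac{\gamma(k)}k\,\bar q(k).$$
Cauchy condensation gives $\sum_k\gamma(k)/k=\infty$, so $\bar q(k)\to0$. Thus $q$ is a probability distribution on the positive integers, with tails $\sum_{i\ge k}q(i)=\bar q(k)$. Since $1-\frac1{4i}\ge\sqrt{i/(i+1)}$, we also have $\bar q(k)\ge k^{-1/2}$.

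Let $\mu_0$ be the stationary renewal measure on subsets $E\subseteq\mathbb Z$ with step law $q$. It is $\sigma$-finite and shift invariant, and it has the following description at any $s\in\mathbb Z$. For $i\ge0$ and $l\ge1$, it gives mass $q(i+l)$ to the event that $s-i$ is the last point of $E$ not exceeding $s$ and $s+l$ is the next point. Given this event, $E$ continues in both directions by independent steps with law $q$. In particular,
$$\mu_0(s\in E)=1,\qquad \mu_0(E\cap[1,n]\ne\emptyset)=\sum_{l=1}^n\bar q(l)=o(n). \tag{4.1}$$
Attach a label $\theta\in\mathbb I$ to each set, and let $\mu=\mu_0\otimes d\theta$.

**Step 2: the past and future of one set.** Fix $g\ge1$. Let $\mathcal H_-$ and $\mathcal H_+$ be the subspaces of $L^2(\mu)$ consisting of functions of $(E\cap(-\infty,0],\theta)$ and of $(E\cap[g,\infty),\theta)$, respectively. We claim that
$$|\langle\phi,\psi\rangle|\le a(g)\|\phi\|\,\|\psi\|\qquad(\phi\in\mathcal H_-,\ \psi\in\mathcal H_+). \tag{4.2}$$
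We may assume that $\phi,\psi\ge0$ and that both have norm one.

Fix $0\le s<g$, and let $\Delta_s=i+l$ be the length of the step across $s$. Let $\phi_i(\theta)$ be the conditional mean of $\phi$ given $(i,\theta)$, and let $\psi_l(\theta)$ be that of $\psi$ given $(l,\theta)$. By Jensen's inequality,
$$\int\sum_{i\ge0}\bar q(i+1)\phi_i^2\,d\theta\le1,\qquad \int\sum_{l\ge1}\bar q(l)\psi_l^2\,d\theta\le1.$$
If $i+l>g^{1/4}$, then
$$q(i+l)\le\frac{a(g)}8\cdot\frac{\sqrt{\bar q(i+1)\bar q(l)}}{i+l}.$$
Hilbert's inequality states that the matrix $(1/(i+l))_{i\ge0,\,l\ge1}$ has norm $\pi$ on $\ell^2$. Since $\phi$ and $\psi$ are conditionally independent given $(i,l,\theta)$, it follows that
$$\int\phi\psi\,1_{\{\Delta_s>g^{1/4}\}}\,d\mu=\int\sum_{i+l>g^{1/4}}q(i+l)\phi_i\psi_l\,d\theta\le\frac\pi8a(g).$$

Let $Z\in\mathbb I$ be the fraction of $s\in\{0,\dots,g-1\}$ for which $\Delta_s\le g^{1/4}$. Averaging over $s$ and using the Cauchy–Schwarz inequality, we get
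$$\langle\phi,\psi\rangle\le\frac\pi8a(g)+\Big(\int\phi^2Z\,d\mu\Big)^{1/2}. \tag{4.3}$$
If $g<k_0^4$, then $Z=0$ almost everywhere. In general,
$$Z\le g^{-3/4}\big(1+|E\cap[1,g-1]|\big).$$
Each point of $E$ in $[1,g-1]$ is followed by a step of length at least $g$ with conditional probability $\bar q(g)$. Given $E\cap(-\infty,0]$, the expected number of these points is therefore at most $1/\bar q(g)\le\sqrt g$. Hence the last term in (4.3) is at most $\sqrt2\,g^{-1/8}$. By the choice of $k_0$, this proves (4.2).

**Step 3: the Poisson system.** Choose $\lambda$ with $e^{-\lambda}\le\eta/2$, and let $\mathcal P$ be a Poisson process with intensity $\lambda\mu$. A label $\theta$ is *present* at time $t$ if $(E,\theta)\in\mathcal P$ for some $E$ containing $t$.

Let $F$ and $G$ be square integrable functions of the sets of labels present at the times $t\le0$ and $t\ge g$, respectively. The kernels in Theorem 2.4 satisfy $F_k\in\mathcal H_-^{\otimes k}$ and $G_k\in\mathcal H_+^{\otimes k}$. By (4.2), the product of the orthogonal projections onto $\mathcal H_-$ and $\mathcal H_+$ has norm at most $a(g)$. Its $k$th tensor power has norm at most $a(g)^k\le a(g)$. Theorem 2.4 and the Cauchy–Schwarz inequality now give
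$$|\operatorname{Cov}(F,G)|\le a(g)\sqrt{\operatorname{Var}F\,\operatorname{Var}G}.$$

Using an independent i.i.d. sequence, let $L_t$ be a label chosen uniformly among those present at time $t$. If none is present, let $L_t$ be a fresh uniform variable. Then $(L_t)$ is stationary with uniform marginals, and Theorem 2.3 gives $\rho(g)\le a(g)$. By (4.1), the expected number of distinct values up to time $n$ is at most $ne^{-\lambda}+o(n)$. □

### 4.2. Independence mistaken for complete dependence

The sequence of Lemma 4.1 has ties. We remove them by letting independent sequences of this kind control successive digits of $X_t$. Misleading an estimator at successively finer scales is also the strategy of [2, 20].

**Theorem 4.2.** *Let $a$ be admissible with $\sum_ka(k)/k=\infty$. There are a stationary sequence $(X_t,Y_t)$ and increasing integers $n_j\ge j^3$ with the following properties.*

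1. *Each $(X_t,Y_t)$ is uniform on $\mathbb I^2$, neither coordinate has ties, and $\alpha(k)\le\rho(k)\le a(k)$ for all $k$.*
2. *Almost surely, $\xi_{n_j}\to1$.*
3. *For the checkerboard estimator with $N=\lceil n_j/j\rceil$, and for the Bernstein estimator with $m=N^2$, we have $\liminf_j\|\hat C_{n_j}-\Pi\|_1\ge1/6$ a.s.*

*Proof.* We choose independent sequences $(L_t^{(j)})_t$ and integers $n_j,M_j$ recursively. Put $Q_j=2^jM_1\cdots M_{j-1}$. By Lemma 4.1 and Markov's inequality, we can choose $L^{(j)}$ and a large $n_j$ such that, with probability at least $1-2^{-j}$,
$$\#\{L_t^{(j)}:1\le t\le n_j\}\le\frac{n_j}{j^3Q_j}. \tag{4.4}$$
Next choose $M_j\ge\max(2^j,n_j^2)$ so large that the following separation holds with probability at least $1-2^{-j}$. For any two distinct values $L,L'$ in (4.4), the integers $\lfloor M_jL\rfloor$ and $\lfloor M_jL'\rfloor$ are at circular distance at least $2^j$ modulo $M_j$.

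Let $(Y_t)$ be i.i.d. uniform and independent of all these sequences. Define
$$D_j(t)=\big(\lfloor M_jL_t^{(j)}\rfloor+\lfloor2^jY_t\rfloor\big)\bmod M_j,\qquad X_t=\sum_{j\ge1}\frac{D_j(t)}{M_1\cdots M_j}.$$
Given $Y_t$, the digits $D_j(t)$ are independent and uniform. Hence $X_t$ is uniform and independent of $Y_t$, and its expansion is almost surely unique. For $s\ne t$, conditioning on everything except $Y_t$ shows that $P(D_j(s)=D_j(t))\le2^{-j}$. Thus there are no ties. Theorem 2.3 gives the mixing bound, which proves (1).

By the Borel–Cantelli lemma, almost surely (4.4) and the separation hold for all large $j$. Fix such a $j$ and write $n=n_j$. Group the times $1\le t\le n$ according to $(D_1(t),\dots,D_j(t))$. By (4.4), there are at most $n/j^3$ groups. Each group is a run of consecutive positions in the sample sorted by $X$.

Within a group, the separation forces $L_t^{(j)}$ to be constant. Then $\lfloor2^jY_t\rfloor$ is constant too, so the $Y$-values in a run differ by at most $2^{-j}$. Consequently
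$$\frac1n\sum_{i<n}|Y_{[i+1]}-Y_{[i]}|\le2^{-j}+j^{-3}.$$
Together with (3.7), this proves (2).

For (3), put $y(u)=Y_{[\lceil nu\rceil]}$. Lemma 2.1 gives $\delta_n\le2j/n$ for both estimators. Formula (3.9) uses only (3.7) and $\delta_n\to0$, so it still holds. Therefore
$$\begin{aligned}
\|\hat C_n-\Pi\|_1&\ge\int_0^1\!\int_0^{y(u)}\big(v-\partial_u\hat C_n(u,v)\big)\,dv\,du\\
&=\frac1{2n}\sum_{t=1}^nY_t^2-\frac1n\sum_i\int w_i(u)\big(y(u)-Y_{[i]}\big)_+\,du+o(1).
\end{aligned}$$
The first term tends to $1/6$.

After division by $n$, the runs partition $(0,1]$ into at most $n/j^3$ intervals. The fraction of indices $i$ for which $i/n$ is within $j^2/n$ of an endpoint is at most $6/j$. For any other $i$, Markov's inequality shows that $w_i$ gives mass at most $2/j$ to the complement of the interval containing $i/n$. The second term is thus at most $2^{-j}+8/j$, which proves (3). □

**Corollary 4.3.** *Let $a$ be an admissible rate. Let $\mathcal S(a)$ be the class of stationary bivariate sequences with uniform marginals, no ties in either coordinate, and $\alpha(k)\le a(k)$ for all $k$. The following are equivalent.*

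1. *$\sum_ka(k)/k<\infty$.*
2. *The conclusion of Theorem 3.3 holds throughout $\mathcal S(a)$.*
3. *$\xi_n\to r(C)$ throughout $\mathcal S(a)$.*
4. *$\|C_{m,n}-C\|_1\to0$ throughout $\mathcal S(a)$ whenever $m\to\infty$ and $m=o(n^2)$.*
5. *The checkerboard estimator converges to $C$ in $\|\cdot\|_1$ throughout $\mathcal S(a)$ whenever $N\to\infty$ and $N=o(n)$.*

*In (3)–(5), convergence may be understood either almost surely or in probability.*

*Proof.* Theorem 3.3 shows that (1) implies (2). The proofs of Corollary 3.4 and Theorem 3.5 derive the almost sure forms of (3)–(5) from (2) and ergodicity.

If (1) fails, take the sequence of Theorem 4.2. Put $N(n_j)=\lceil n_j/j\rceil$, put $N(n)=\lceil\sqrt n\rceil$ for the other $n$, and let $m=N^2$. Then (3)–(5) fail even in probability. □

**Remark 4.4.** Corollary 3.6 is sharp in the same sense. Let $H:\mathbb I\to\mathbb I^2$ be Hilbert's curve, which preserves measure, is injective outside a null set, and is Hölder continuous with exponent $1/2$. With $(X_t)$ as in Theorem 4.2, the sequence $H(X_t)$ has uniform marginal law, has no ties, and satisfies $\alpha(k)\le a(k)$.

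Visit its first $n_j$ points in the order of $X$. The steps within runs have total length $O(n_jM_j^{-1/2})=O(1)$. By the Cauchy–Schwarz inequality, the steps between runs have total length $O(\sqrt{n_j/j^3})$. Hence the shortest tour almost surely has length $o(\sqrt{n_j})$.
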